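\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Mean-squared error minimization with bandit feedback: exact approximation thresholds and the value of adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner observes $s\ge2$ chosen entries of a Gaussian $K$-vector in each round. It seeks $m$ entries from which the whole vector can be estimated with mean-squared error (MSE) at most $\rho$ times the optimum, up to a small additive error per entry. We determine how the sample complexity of this problem grows with $K$, up to logarithmic factors, for all fixed $m$, $s$ and $\rho\ge1$, and with no bound on the condition number of the covariance matrix. The problem is solvable if and only if $\rho\ge m+2-s$. In particular, observing only $m$ entries per round costs a factor of exactly two in the MSE. In the solvable range, let $k=\max\{0,\lceil m+1-\rho\rceil\}$. The sample complexity is $K^{k}$ for non-adaptive algorithms and $K^{\min\{k,2\}}$ for adaptive ones. To obtain an exponent independent of $k$, order $k$ adaptive batches are necessary and sufficient. The adaptive upper bound uses a successive elimination scheme that learns all small marginals of an arbitrary Gaussian vector to relative accuracy.
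\end{abstract}

\section{Introduction}
A network that monitors a temperature field, or the load on a collection of base stations, can often afford to read only a few sites at a time. The other values have to be inferred from correlations, so the choice of sites matters \cite{guestrin,ghosh}. When the correlations are unknown, they must be learned under the same restriction on simultaneous readings.

Ghosh, Prashanth, Sen and Gopalan \cite{ghosh} model this task with a Gaussian $K$-vector $X$ of unknown covariance $\Sigma$. The quality of an $m$-subset $A$ is its mean-squared error (MSE)
\begin{align}
\psi(A)=\sum_{j=1}^K\Var(X_j\mid X_A),\label{eq:mse}
\end{align}
and the aim is to approach $\psi^*=\min_{|A|=m}\psi(A)$. Their identification algorithm reads all $K$ entries in every round, and its guarantee is stated under eigenvalue bounds on the sub-matrices of $\Sigma$. Sensor selection, however, is of most use when the entries are strongly correlated, which is when the eigenvalues are small. We ask how good a subset can be found for arbitrary $\Sigma$ when only $s$ entries are read per round, how many rounds this takes, and whether adaptive sampling helps.

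We answer these questions for the goal $\psi(A)\le\rho\psi^*+\epsilon K$, with $\rho\ge1$ and a small fixed $\epsilon$. For fixed $m$ and $s\ge2$, the minimax number of rounds is as follows, up to factors logarithmic in $K$.
\begin{center}
\begin{tabular}{c|c|c}
Approximation ratio & Adaptive & Non-adaptive\\ \hline
$\rho\ge m+1$ & $O(1)$ & $O(1)$\\
$m\le\rho<m+1$ & $K$ & $K$\\
$m+2-s\le\rho<m$ & $K^2$ & $K^{\lceil m+1-\rho\rceil}$\\
$\rho<m+2-s$ & $\infty$ & $\infty$
\end{tabular}
\end{center}
Thus $m+1$ entries per round are needed to reach the optimum, and each missing entry adds exactly one to the best possible ratio. A non-adaptive learner pays a factor $K$ for each unit by which it improves the ratio. It needs about $K^m$ rounds to reach the optimum, although $\Sigma$ has only $O(K^2)$ parameters. For an adaptive learner this growth stops at $K^2$.

The upper bounds have two ingredients. We first show that relative-error estimates of marginals of size $k+1$ suffice to attain the ratio $m+1-k$. We then learn all these marginals adaptively in $\widetilde O(K^2)$ rounds. The difficulty in the second step is that a sparse combination of entries can have arbitrarily small variance and still carry the information that matters. Our algorithm samples random marginals and eliminates those that it can already certify. For the lower bounds we hide such combinations among decoys. The bound $K^k$ uses decoys with about $\log K$ widely separated scales, which can be uncovered only in order.

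\textit{Related work.}
Boda and Prashanth \cite{boda} introduced the MSE objective for $m=1$, and Liu and Bubeck \cite{liu} studied the search for a mutually correlated subset. The closest work is \cite{ghosh}. It treats general $m$ with full observations, and states a lower bound proportional to $K^2$ for exact identification when $m=s=2$. We do not use its results.

For known $\Sigma$, minimizing \eqref{eq:mse} is column subset selection \cite{sood}. The ratio $m+1$ relative to the best rank-$m$ approximation is due to Deshpande et al.\ \cite{drvw}, as is a near-simplex example showing that it is tight. We use the bound and a variant of the example. Working with a random sample of columns goes back to \cite{fkv}. Wang and Singh \cite{wang} select columns of a partially observed matrix under incoherence assumptions, and exhibit a limitation of passive sampling. With exactly $m$ columns they obtain the factor $2.5^m(m+1)!$ relative to the best rank-$m$ approximation, for a low-rank matrix with Gaussian noise. Regression with few observed attributes has been studied under norm bounds \cite{cesa,hazan}, and Bullins et al.\ \cite{bullins} found limits on the attainable precision for certain losses.

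Weltz et al.\ \cite{weltz} estimate variances $x^\top\Sigma x$ by experimental design. Their cost for relative accuracy grows with the ratio of the largest variance to the smallest. Our elimination scheme borrows the sample-and-infer principle of Kane et al.\ \cite{kane}, and the leave-one-out bound on leverage scores of Cohen et al.\ \cite{cohen}.

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:na} and~\ref{sec:ad} treat non-adaptive and adaptive estimation. The upper and lower bounds for the bandit problem appear in Sections~\ref{sec:ub} and~\ref{sec:lb}. Proofs are collected in Section~\ref{sec:pf}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}
Let $X\sim\mathcal N(0,\Sigma)$ be indexed by $[K]=\{1,\ldots,K\}$, and let $1\le m<K$. We make one assumption.
\begin{assumption}\label{ass}
$\Sigma$ is positive definite, and $\Sigma_{ii}\le1$ for all $i$.
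\end{assumption}
In each round the learner chooses $S\subseteq[K]$ with $|S|\le s$, where $s\ge2$, and observes an independent copy of $X_S$. An algorithm uses \emph{$R$ batches} if its rounds form $R$ consecutive groups, and all the sets in a group are chosen before any observation from that group is seen. It is \emph{non-adaptive} if $R=1$. Algorithms may be randomized.

We regard centered random variables as vectors in $L^2$, with norm $\|\cdot\|$ and distance $\dist$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Recall that, for $j\notin A$,
\begin{align}
\Var(X_j\mid X_A)=\min\{z^\top\Sigma z:\ z_j=1,\ z\text{ supported on }A\cup\{j\}\}.\label{eq:var}
\end{align}
We write $\psi_\Gamma$ for the function \eqref{eq:mse} associated with a covariance matrix $\Gamma$. By \eqref{eq:var}, $\Gamma\preceq\Gamma'$ implies $\psi_\Gamma\le\psi_{\Gamma'}$. A symmetric matrix $Y$ is a \emph{$\gamma$-accurate estimate for $S$} if
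\[
(1-\gamma)\Sigma_{SS}\preceq Y\preceq(1+\gamma)\Sigma_{SS}.
\]

Let $\tail_r(\Gamma)$ be the sum of all but the $r$ largest eigenvalues of $\Gamma$. We use the following published facts, in which $c,C>0$ are universal constants.
\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] \cite{drvw} If $\Gamma\succeq0$ has order at least $r$, then some $r$-subset $A$ satisfies $\psi_\Gamma(A)\le(r+1)\tail_r(\Gamma)$.
\item[(b)] \cite{vershynin} For $\gamma,\delta\in(0,1)$, the sample covariance of at least $C(|S|+\log(1/\delta))/\gamma^2$ independent copies of $X_S$ is $\gamma$-accurate with probability at least $1-\delta$.
\item[(c)] \cite{rudelson} For a standard Gaussian vector $g$, a symmetric matrix $W$ and $u>0$,
\[
\Prob(|g^\top Wg-\Tr W|>u)\le2\exp\left(-c\min\{u^2/\|W\|_F^2,\ u/\|W\|_2\}\right).
\]
\end{enumerate}
\end{lemma}

\section{Non-adaptive MSE estimation}
\label{sec:na}
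Each term of \eqref{eq:mse} involves $m+1$ entries, which may be more than can be observed together. We therefore construct an upper estimate of the MSE. It treats $k$ members of the subset exactly, and regularizes the contribution of the other $m-k$.

Fix $k\in\{0,\ldots,m\}$ and $\epsilon,\delta\in(0,1/2]$, and set
\begin{align}
\lambda=\frac{\epsilon}{4(m+1)},\qquad p=\left\lceil\frac{5(m+\log(2/\delta))}{\lambda^2}\right\rceil,\qquad\gamma=\frac{\lambda}{8p}.\label{eq:par}
\end{align}
Draw \emph{landmarks} $j_1,\ldots,j_p$ independently and uniformly from $[K]$. Let $\cS_k$ consist of the sets $B\cup\{j_a\}$ and $\{j_a,j_b\}$, where $B$ ranges over the $k$-subsets of $[K]$ and $a,b\in[p]$. This family has at most $2p^2K^k$ members, each of size at most $\max\{k+1,2\}$.

Suppose that we have an estimate for every set in $\cS_k$. For each $k$-subset $B$, define the $p\times p$ matrix
\[
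\widehat\Gamma_B(a,b)=\widehat\Sigma_{j_aj_b}-\widehat\Sigma_{Bj_a}^\top\widehat\Sigma_{BB}^{-1}\widehat\Sigma_{Bj_b}.
\]
Here $\widehat\Sigma_{j_aj_b}$, $\widehat\Sigma_{Bj_a}$ and $\widehat\Sigma_{BB}$ are read from the estimates for $\{j_a,j_b\}$, $B\cup\{j_a\}$ and $B\cup\{j_1\}$, respectively. The second term is zero if $k=0$. For $J\subseteq[p]$ with $|J|=m-k$, let
\begin{align}
\widehat\psi(B,J)=\lambda K+\frac Kp\,\psi_{\widehat\Gamma_B+\lambda I}(J),\label{eq:est}
\end{align}
with the value $+\infty$ if the expression is undefined. Let $A(B,J)$ be the set $B\cup\{j_a:a\in J\}$, padded arbitrarily to size $m$.

\begin{proposition}[\textbf{\textit{MSE estimation from small marginals}}]\label{prop:est}
With probability at least $1-\delta/2$ over the landmarks, the following holds. Whenever the estimates for all sets in $\cS_k$ are $\gamma$-accurate,
\[
\psi(A(B,J))\le\widehat\psi(B,J)\ \text{ for all }(B,J),\qquad\text{and}\qquad\min_{B,J}\widehat\psi(B,J)\le(m+1-k)\psi^*+\epsilon K.
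\]
\end{proposition}
\begin{proof}
See Section~\ref{pf:est}.
\end{proof}

By Lemma~\ref{lem:facts}(b), the required estimates can be obtained by sampling every set in $\cS_k$ equally often. This takes about $K^k$ rounds. In the next section we obtain them without visiting most of the sets.

\section{Adaptive MSE estimation}
\label{sec:ad}
Let $\cS$ be any family of $N$ nonempty subsets of $[K]$, each of size at most $q$, where $2\le q\le K$. We equip the symmetric $K\times K$ matrices with the trace inner product, and write $D=K(K+1)/2$ for the dimension of this space. Given $\gamma,\delta\in(0,1/2]$ and $R\ge1$, put
\[
n=\left\lceil2D\left(1+\frac N{D\delta}\right)^{1/R}\right\rceil,\qquad b=\left\lceil\frac{C_0q^2}{\gamma^2}\log\frac{RNK}{\delta}\right\rceil,
\]
where $C_0$ is a sufficiently large universal constant. The algorithm below eliminates a set when the data certify its covariance to relative accuracy, whether or not that set has been sampled.

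\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Successive elimination of marginals}\\[0.5ex]
\textbf{Initialization}: active family $\cA=\cS$.\\
\textbf{For batches $1,\ldots,R$, repeat}
\begin{enumerate}
\item If $|\cA|\le n$, let $\cT$ list all the members of $\cA$. Otherwise let $\cT$ list $n$ independent uniform draws from $\cA$. Append all $2$-subsets of $[K]$ to $\cT$. Repeated items are treated separately.
\item Observe each item $S$ of $\cT$ for $2b$ rounds. Let $G_S$ and $Y_S$ be the sample covariances of the first $b$ and the last $b$ observations.
\item With $L_S(H)=G_S^{-1/2}H_{SS}G_S^{-1/2}$ and $L_S^*$ its adjoint, form
\[
\widehat\Sigma=\arg\min_{H=H^\top}\sum_{S\in\cT}\big\|G_S^{-1/2}(H_{SS}-Y_S)G_S^{-1/2}\big\|_F^2,\qquad V=\sum_{S\in\cT}L_S^*L_S,
\]
and write $\|M\|_*=\langle M,V^{-1}M\rangle^{1/2}$.
\item Remove from $\cA$ every $S$ such that $\|xx^\top\|_*\le4\,x^\top\widehat\Sigma x$ for all $x$ supported on $S$. Output $\widehat\Sigma_{SS}$ as the estimate for such an $S$.
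\end{enumerate}
\end{minipage}}
\end{center}
The matrices $G_S$ are almost surely invertible, and the appended pairs make $V$ invertible.

\begin{proposition}[\textbf{\textit{Relative accuracy for arbitrary covariance}}]\label{prop:ad}
Let $\Sigma\succ0$. With probability at least $1-\delta$, the algorithm outputs a $\gamma$-accurate estimate for every $S\in\cS$. It observes at most $q$ entries per round, and the number of rounds is
\[
O\left(RK^2\left(1+\frac N{K^2\delta}\right)^{1/R}\frac{q^2}{\gamma^2}\log\frac{RNK}\delta\right).
\]
For $R=\lceil\log(N/\delta)\rceil$, this is $O\big(K^2q^2\gamma^{-2}\log^2(NK/\delta)\big)$. The implied constants are universal.
\end{proposition}
\begin{proof}
See Section~\ref{pf:ad}.
\end{proof}

\begin{remark}[Comparison with the non-adaptive case]
The number of sets $N$ now enters only through its logarithm. All $\binom Kq$ marginals of size $q$ can therefore be learned in a number of rounds polynomial in both $K$ and $q$. The bound does not involve the condition number of $\Sigma$, even logarithmically.
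\end{remark}

\section{Bandits with MSE objective: Upper bound}
\label{sec:ub}
Let $\rho\ge1$. An algorithm is \emph{$(\rho,\epsilon,\delta)$-PAC} if, for every $\Sigma$ satisfying Assumption~\ref{ass}, it outputs an $m$-subset $\widehat A$ with
\[
\Prob\big(\psi(\widehat A)\le\rho\psi^*+\epsilon K\big)\ge1-\delta.
\]
Its \emph{sample complexity} is the largest number of rounds that it can use. The results depend on $\rho$ through
\[
k(\rho)=\max\{0,\lceil m+1-\rho\rceil\}.
\]
Since $s\ge2$, the conditions $\rho\ge m+2-s$ and $k(\rho)<s$ are equivalent.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Subset selection with bandit feedback}
\begin{enumerate}
\item Set $k=k(\rho)$, choose the parameters by \eqref{eq:par}, and draw the landmarks.
\item Obtain $\gamma$-accurate estimates for $\cS_k$ with failure probability at most $\delta/2$, either by equal sampling or by successive elimination of marginals.
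\item Output $A(B,J)$ for a pair $(B,J)$ that minimizes \eqref{eq:est}. If an estimate is missing, output any $m$-subset.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[\textbf{\textit{Sample complexity bound}}]\label{thm:ub}
Let $\rho\ge\max\{1,m+2-s\}$, $k=k(\rho)$ and $\epsilon,\delta\in(0,1/2]$. The algorithm above observes at most $s$ entries per round and is $(\rho,\epsilon,\delta)$-PAC. For a universal polynomial $P=P(m,1/\epsilon,\log(1/\delta))$, its sample complexity is at most
\begin{enumerate}
\item[(i)] $PK^k(1+k\log K)$ with non-adaptive sampling;
\item[(ii)] $PK^2\log^2K$ with adaptive sampling;
\item[(iii)] $PR\,\delta^{-1/R}K^{2+(k-2)/R}\log(RK)$ with $R$ batches, if $k\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:ub}.
\end{proof}

The theorem bounds the number of observations. The algorithm enumerates all $k$-subsets, and we make no claim of computational efficiency for large $k$.

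\section{Bandits with MSE objective: Lower bound}
\label{sec:lb}
The next result shows that the range of ratios in Theorem~\ref{thm:ub}, and the exponents for adaptive and non-adaptive sampling, are optimal.

\begin{theorem}[\textbf{\textit{Lower bound}}]\label{thm:lb}
Let $m\ge1$, $s\ge2$, $1\le\rho<m+1$ and $k=k(\rho)$. There are constants $\epsilon_0,c>0$, depending only on $(m,s,\rho)$, such that the following hold for all sufficiently large $K$, all $\epsilon\le\epsilon_0$ and all $\delta\le1/4$.
\begin{enumerate}
\item[(i)] If $\rho<m+2-s$, no $(\rho,\epsilon,\delta)$-PAC algorithm has finite sample complexity.
\item[(ii)] Every $(\rho,\epsilon,\delta)$-PAC algorithm has sample complexity at least $cK^{\min\{k,2\}}$. This remains true if it is promised that $\Sigma\succeq cI$.
\item[(iii)] Every $(\rho,\epsilon,\delta)$-PAC algorithm with $R$ batches has sample complexity at least $cK^{k/R}$.
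\end{enumerate}
All three statements hold even if every variance lies in $[1/4,1]$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:lb}.
\end{proof}

Combining the two theorems gives the table in the introduction.

\begin{corollary}[\textbf{\textit{Minimax sample complexity}}]
Fix $m\ge1$, $s\ge2$, $\rho\ge1$, $\delta\le1/4$ and a sufficiently small $\epsilon>0$, and let $K$ be large. The minimax sample complexity is finite if and only if $\rho\ge m+2-s$. It is bounded independently of $K$ if $\rho\ge m+1$. In the remaining finite cases it is, within a factor $O(\log^2K)$, equal to $K^{\min\{k(\rho),2\}}$ for adaptive algorithms and to $K^{k(\rho)}$ for non-adaptive algorithms.
\end{corollary}

\begin{remark}[The role of an eigenvalue assumption]
Suppose that $\Sigma\succeq\mu I$ for a small known constant $\mu$. Estimating every entry of $\Sigma$ within $\mu\gamma/q$ gives $\gamma$-accurate estimates for all sets of size at most $q$. So non-adaptive sampling of pairs attains every ratio $\rho\ge1$ in $O(K^{\min\{k(\rho),2\}}\log K)$ rounds, and Theorem~\ref{thm:lb}(ii) shows that the exponent is optimal. For $\rho\ge m+2-s$, adaptivity therefore achieves the same exponent as the eigenvalue assumption does.
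\end{remark}

\begin{remark}[Number of batches]
For $2\le k<s$, the optimal exponent of $K$ with $R$ batches lies between $\max\{2,k/R\}$ and $2+(k-2)/R$. Hence $k$ batches give an exponent below $3$, and any exponent bounded independently of $k$ requires $\Omega(k)$ batches.
\end{remark}

The three parts of Theorem~\ref{thm:lb} share one construction. Most entries are \emph{targets}, which lie close to a space spanned by $k-1$ base directions and $r=m+1-k$ hidden directions. Approximating the hidden directions by targets loses a factor close to $r+1$. The other entries are \emph{probes}. Among them is a special $m$-tuple whose base components can be cancelled to expose all $r$ hidden directions. A cancellation takes at least $k$ probes. If $s\le k$, there is then no room to observe a target as well. For larger $s$, decoy probes force the learner to search for the right combination.

\section{Proofs}
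\label{sec:pf}

\subsection{Proof of Proposition \ref{prop:est}}
\label{pf:est}
\textit{The landmarks.} For a subspace $F$ of the span of $X_1,\ldots,X_K$, let
\[
\ell(F)=\frac1K\sum_{j=1}^K\dist^2(X_j,F),\qquad\widehat\ell(F)=\frac1p\sum_{a=1}^p\dist^2(X_{j_a},F).
\]
Consider the operators $M=\frac1K\sum_jX_j\otimes X_j$ and $\widehat M=\frac1p\sum_aX_{j_a}\otimes X_{j_a}$ on this span. If $\Pi_F$ is the orthogonal projection on $F$, then $\ell(F)=\Tr M-\Tr(\Pi_FM)$, and likewise for $\widehat\ell$. Hence
\[
\Delta:=\sup_{\dim F\le m}|\widehat\ell(F)-\ell(F)|\le|\Tr(\widehat M-M)|+\sqrt m\,\|\widehat M-M\|_F.
\]
The summands of $\widehat M$ are independent, with trace and Frobenius norm at most $1$. So $\E\Delta\le2\sqrt{m/p}$. Changing one landmark changes $\Delta$ by at most $1/p$. By the bounded differences inequality, with probability at least $1-\delta/2$,
\[
\Delta\le2\sqrt{m/p}+\sqrt{\log(2/\delta)/(2p)}\le\lambda.
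\]
We work on this event.

\textit{The conditional covariances.} Let $\Gamma_B$ be the covariance matrix of $(X_{j_a})_{a\le p}$ given $X_B$. If $Y$ is $\gamma$-accurate for $S$, then
\[
|x^\top(Y-\Sigma_{SS})y|\le\gamma\,(x^\top\Sigma_{SS}x)^{1/2}(y^\top\Sigma_{SS}y)^{1/2}\quad\text{for all }x,y.
\]
Put $v_a=\Sigma_{BB}^{-1/2}\Sigma_{Bj_a}$, $\widehat v_a=\Sigma_{BB}^{-1/2}\widehat\Sigma_{Bj_a}$ and $G=\Sigma_{BB}^{-1/2}\widehat\Sigma_{BB}\Sigma_{BB}^{-1/2}$. Then $|v_a|\le1$, $|\widehat v_a-v_a|\le\gamma$ and $\|G^{-1}-I\|_2\le2\gamma$. Therefore
\[
|\widehat\Gamma_B(a,b)-\Gamma_B(a,b)|\le\gamma+|\widehat v_a^\top G^{-1}\widehat v_b-v_a^\top v_b|\le\gamma+2\gamma(1+\gamma)^2+\gamma(2+\gamma)\le8\gamma.
\]
Since $8p\gamma=\lambda$, we obtain
\begin{align}
\Gamma_B\preceq\widehat\Gamma_B+\lambda I\preceq\Gamma_B+2\lambda I.\label{eq:sandwich}
\end{align}

\textit{The two inequalities.} Let $F$ be the span of $X_B$ and $(X_{j_a})_{a\in J}$. Then $\widehat\ell(F)=\psi_{\Gamma_B}(J)/p$. By \eqref{eq:sandwich} and monotonicity,
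\[
\psi(A(B,J))\le K\ell(F)\le\lambda K+\frac Kp\psi_{\Gamma_B}(J)\le\widehat\psi(B,J).
\]
Next, let $A^*$ be optimal, let $F^*$ be the span of $X_{A^*}$, and let $B$ be any $k$-subset of $A^*$. The matrix $\Gamma_B$ is the Gram matrix of the residuals $X_{j_a}-\E[X_{j_a}\mid X_B]$. The orthogonal complement of the span of $X_B$ in $F^*$ has dimension $m-k$, and its distance to the $a$th residual is $\dist(X_{j_a},F^*)$. By the Eckart--Young theorem,
\[
\tail_{m-k}(\Gamma_B)\le p\,\widehat\ell(F^*)\le p(\psi^*/K+\lambda).
\]
Apply Lemma~\ref{lem:facts}(a) to $\Gamma_B+2\lambda I$ and use \eqref{eq:sandwich}. This gives a set $J$ with
\[
\widehat\psi(B,J)\le\lambda K+(m+1-k)(\psi^*+3\lambda K)\le(m+1-k)\psi^*+\epsilon K.
\]
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:ad}}
\label{pf:ad}
The algorithm uses at most $2bR(n+D)$ rounds, which gives the stated bounds. It remains to prove correctness.

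\textit{Step 1: concentration.} Fix a batch, and condition on the past and on $\cT$. Consider the events
\begin{align*}
E_1&:\quad\tfrac12\Sigma_{SS}\preceq G_S\preceq2\Sigma_{SS}\ \text{ for all }S\in\cT,\\
E_2&:\quad|\langle M,\widehat\Sigma-\Sigma\rangle|\le\tfrac\gamma8\|M\|_*\ \text{ for all }S\in\cS\text{ and all symmetric }M\text{ supported on }S\times S.
\end{align*}
Since $|\cT|\le N+D$, Lemma~\ref{lem:facts}(b) shows that $E_1$ fails with probability at most $\delta/(4R)$.

Condition further on matrices $G_S$ satisfying $E_1$. Fix $M$ with $\|M\|_*=1$ and let $H=V^{-1}M$, so that $\sum_{S\in\cT}\|L_SH\|_F^2=1$. Write the last $b$ observations of item $S$ as $\Sigma_{SS}^{1/2}g_{S,i}$, with independent standard Gaussian vectors $g_{S,i}$. Put $O_S=G_S^{-1/2}\Sigma_{SS}^{1/2}$ and $W_S=O_S^\top(L_SH)O_S$. The normal equations give
\[
\langle M,\widehat\Sigma-\Sigma\rangle=\sum_{S\in\cT}\big\langle L_SH,\ G_S^{-1/2}(Y_S-\Sigma_{SS})G_S^{-1/2}\big\rangle=\frac1b\sum_{S\in\cT}\sum_{i=1}^b\big(g_{S,i}^\top W_Sg_{S,i}-\Tr W_S\big).
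\]
As $\|O_S\|_2^2\le2$, we have $\sum_S\|W_S\|_F^2\le4$. The matrix of this quadratic form thus has Frobenius norm at most $2/\sqrt b$ and operator norm at most $2/b$. By Lemma~\ref{lem:facts}(c),
\[
\Prob\big(|\langle M,\widehat\Sigma-\Sigma\rangle|>\gamma/(8q)\big)\le2\exp(-c'b\gamma^2/q^2)
\]
for a universal $c'>0$. For each $S\in\cS$, choose a $\|\cdot\|_*$-orthonormal basis of the symmetric matrices supported on $S\times S$. It has at most $q^2$ elements. A union bound over these bases, followed by the Cauchy--Schwarz inequality, shows that $E_2$ fails with conditional probability at most $\delta/(4R)$. Hence $E_1$ and $E_2$ hold in all batches with probability at least $1-\delta/2$.

\textit{Step 2: eliminated sets are estimated accurately.} Suppose that $E_2$ holds and $S$ is eliminated. For $x$ supported on $S$, the error $u=|x^\top(\widehat\Sigma-\Sigma)x|$ satisfies
\[
u\le\tfrac\gamma2\,x^\top\widehat\Sigma x\le\tfrac\gamma2\,(x^\top\Sigma x+u).
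\]
Thus $u\le\gamma\,x^\top\Sigma x$.

\textit{Step 3: a sufficient condition for elimination.} Define positive semi-definite operators $Q_S$ by
\[
\langle H,Q_SH\rangle=\|\Sigma_{SS}^{-1/2}H_{SS}\Sigma_{SS}^{-1/2}\|_F^2.
\]
Call $S$ \emph{covered} if $Q_S\preceq\sum_{S'\in\cT}Q_{S'}$. On $E_1$ we have $Q_{S'}\preceq4L_{S'}^*L_{S'}$ for $S'\in\cT$, so a covered set satisfies $Q_S\preceq4V$. For $x$ supported on such a set, and every symmetric $H$,
\[
|x^\top Hx|\le(x^\top\Sigma x)\langle H,Q_SH\rangle^{1/2}\le2(x^\top\Sigma x)\langle H,VH\rangle^{1/2}.
\]
By duality, $\|xx^\top\|_*\le2x^\top\Sigma x$. On $E_2$ it follows that $x^\top\widehat\Sigma x\ge\frac12x^\top\Sigma x$, and hence $\|xx^\top\|_*\le4x^\top\widehat\Sigma x$. So every covered active set is eliminated on $E_1\cap E_2$.

\textit{Step 4: most sets are covered.} If $|\cA|\le n$, all active sets are covered. Otherwise, let $S_1,\ldots,S_n$ be the random draws, and let $S_0$ be one more independent uniform draw from $\cA$. Put
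\[
U=\sum_{|S|=2}Q_S+\sum_{i=0}^nQ_{S_i}\succ0.
\]
If $\Tr(U^{-1}Q_{S_0})\le1/2$, then $Q_{S_0}\preceq U/2$. This gives $Q_{S_0}\preceq U-Q_{S_0}$, so $S_0$ is covered. The $n+1$ numbers $\Tr(U^{-1}Q_{S_i})$ are nonnegative and exchangeable, and their sum is at most $D$. By Markov's inequality, $S_0$ is uncovered with probability at most $2D/(n+1)$. The expected number of uncovered active sets is therefore at most $(2D/n)|\cA|$.

Let $N_t$ be the number of active sets after batch $t$ if $E_1\cap E_2$ has held in batches $1,\ldots,t$, and let $N_t=0$ otherwise. We have shown that $\E N_t\le(2D/n)\E N_{t-1}$, with $N_0=N$. Consequently,
\[
\Prob(N_{R-1}>n)\le\frac N{2D}\left(\frac{2D}n\right)^R\le\frac\delta2.
\]
With probability at least $1-\delta$, then, $E_1\cap E_2$ holds in every batch and at most $n$ sets enter the last batch. All of these are eliminated, and Step 2 completes the proof.\hfill$\square$

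\subsection{Proof of Theorem \ref{thm:ub}}
\label{pf:ub}
The sets in $\cS_k$ have size at most $q=\max\{k+1,2\}\le s$, and there are $N\le2p^2K^k$ of them. With probability at least $1-\delta$, the event of Proposition~\ref{prop:est} holds and all the estimates are $\gamma$-accurate. The output then has MSE at most $(m+1-k)\psi^*+\epsilon K\le\rho\psi^*+\epsilon K$.

By Lemma~\ref{lem:facts}(b), equal sampling takes $O(N(q+\log(2N/\delta))/\gamma^2)$ rounds. Since $p$ and $1/\gamma$ are bounded by polynomials in $m$, $1/\epsilon$ and $\log(1/\delta)$, this proves (i). Parts (ii) and (iii) follow by substituting $N$, $q$, $\gamma$ and $\delta/2$ in Proposition~\ref{prop:ad}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lb}}
\label{pf:lb}
The construction works for any integer $k\in[m]$ with $\rho<m+2-k$. We take $k=k(\rho)$ in parts (i) and (iii), and $k=\min\{k(\rho),2\}$ in part (ii). Put $r=m+1-k$. Since $\rho<r+1$, we can fix $\theta\in(0,1)$ such that
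\[
\beta:=\frac{(r+1)\theta^2}{1+r\theta^2}>\rho\theta^2.
\]
Note that $\beta\le1$. Let $\kappa>0$ be a small constant depending on $m$ and $\rho$, chosen in Lemma~\ref{lem:gap}.

All entries will be linear combinations of independent standard normal variables, called \emph{sources}. The sources are $e=(e_1,\ldots,e_{k-1})$, $f_0,\ldots,f_r$, and further variables denoted by $\xi$ or $\xi'$ with various subscripts. Let $\bar f$ be the average of $f_0,\ldots,f_r$, and set
\[
y_j=(f_j-\bar f)+\theta\bar f,\qquad j=0,\ldots,r.
\]
Let $u=(u_1,\ldots,u_r)$ be an orthonormal basis of the span of the variables $f_j-\bar f$.

Put $w=\lfloor(1-\kappa)K/(m+1)\rfloor$. For each of the $m+1$ variables $e_1,\ldots,e_{k-1},y_0,\ldots,y_r$, the vector $X$ has $w$ noisy copies of that variable. A copy is the variable plus $\kappa$ times a source that appears nowhere else. These entries are the \emph{targets}. The other $K_0$ entries are the \emph{probes}, where $\kappa K\le K_0\le\kappa K+m+1$. A probe that is not specified below is a source of its own. In each construction the covariance matrix is positive definite and all variances lie in $[1/2,2]$. The instance presented to the learner is $X/\sqrt2$, and we compute with $X$.

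Call $X$ \emph{planted} if there are $m$ entries whose span is within distance $2\kappa$ of each of $e_1,\ldots,e_{k-1},u_1,\ldots,u_r$. Call an $m$-subset $A$ \emph{blind} if there is a vector $X'$ with the same targets as $X$, whose probes involve neither $f_0,\ldots,f_r$ nor the target noises, such that
\begin{align}
\|z^\top X\|\ge(1-\sqrt m\,\kappa)\|z^\top X'\|\quad\text{for every target }j\text{ and every }z\text{ supported on }A\cup\{j\}.\label{eq:blind}
\end{align}

\begin{lemma}[\textbf{\textit{Blind subsets fail}}]\label{lem:gap}
There are $\kappa,\epsilon_0>0$, depending only on $m$ and $\rho$, such that the following holds for large $K$. If $X$ is planted and $A$ is blind, then $\psi(A)>\rho\psi^*+2\epsilon_0K$.
\end{lemma}
\begin{proof}
Let $F$ be the span of the planted entries. A copy of $e_i$ is within distance $3\kappa$ of $F$. Since $\|f_j-\bar f\|\le1$, a copy of $y_j$ is within distance $\theta/\sqrt{r+1}+(2\sqrt r+1)\kappa$ of $F$. The probes contribute at most $2K_0$ to the MSE. Hence
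\[
\psi^*\le w\theta^2+O_m(\kappa K).
\]

We claim that the targets contribute at least $(w-m)\beta$ to the MSE of $A$ under $X'$. Suppose first that $A$ contains at most $r$ copies of the variables $y_0,\ldots,y_r$. Then some $y_j$ has no copy in $A$. The covariance matrix of $(y_0,\ldots,y_r)$ is $(I-\Pi)+\theta^2\Pi$, where $\Pi$ is the projection on constant vectors. The diagonal entries of its inverse equal $1/\beta$. So each of the $w$ copies of $y_j$ has conditional variance $\beta$ given all $y_i$ with $i\ne j$ and all sources other than $f_0,\ldots,f_r$. These variables determine $X'_A$, and the claim follows in this case.

Otherwise, let $A'$ be what remains of $A$ after removing the copies of $y_0,\ldots,y_r$. Then $|A'|\le m-r-1=k-2$. The removed entries are independent of the vector formed by $X'_{A'}$ and the copies of the $e_i$. As $e_1,\ldots,e_{k-1}$ are orthonormal,
\[
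\sum_{i=1}^{k-1}\Var(e_i\mid X'_{A'})\ge(k-1)-|A'|\ge1\ge\beta.
\]
Each $e_i$ has at least $w-m$ copies outside $A$, which proves the claim.

By \eqref{eq:var} and \eqref{eq:blind}, $\psi(A)\ge(1-\sqrt m\,\kappa)^2(w-m)\beta$. For large $K$, it follows that
\[
\frac{\psi(A)-\rho\psi^*}K\ge\frac{\beta-\rho\theta^2}{m+1}-O_m(\kappa).
\]
The right side is a positive constant if $\kappa$ is small enough.
\end{proof}

Fix an algorithm that uses at most $T$ rounds. In each part we draw a random planted instance, and show that the output is blind with probability greater than $1/4$ unless $T$ obeys the stated bound. By Lemma~\ref{lem:gap} and averaging, this proves the theorem.

\medskip
\textit{Part (i).} Here $2\le s\le k$. Arrange $2m^2$ probes in $2m$ tuples of size $m$, with indices $(i,g)\in[2m]\times[m]$. Choose unit vectors $a_{i,g}\in\mathbb R^{k-1}$ such that any $k-1$ of them are linearly independent. For a small $\eta>0$, set
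\[
X_{i,g}=a_{i,g}^\top e+\eta h_{i,g}.
\]
Draw $i^*$ uniformly from $[2m]$. For $i\ne i^*$, the $h_{i,g}$ are new sources. The space $\{z\in\mathbb R^m:\sum_gz_ga_{i^*,g}=0\}$ has dimension $r$. Let $[Z\ Z']$ be an orthogonal matrix whose first $r$ columns $Z$ span it, and set $h_{i^*}=Zu+Z'\xi$ with $k-1$ new sources $\xi$. Then $Z^\top X_{i^*}=\eta u$, and each coordinate of $e$ is within $O(\eta)$ of the span of tuple $i^*$. So $X$ is planted for small $\eta$. A subset that avoids tuple $i^*$ is blind, with $X'$ obtained by deleting $h_{i^*}$.

Whatever the value of $i^*$, the coordinates of $e$ and the $h_{i,g}$ are independent standard normal variables. So the law of $X_S$ does not depend on $i^*$ if $S$ contains only probes. If $S$ contains a target, then it contains at most $s-1\le k-1$ probes. As $\eta\to0$, the covariance of $X_S$ then converges to a matrix that does not depend on $i^*$. This matrix is nonsingular, because the targets have their own noises and any $k-1$ of the $a_{i,g}$ are independent. The laws therefore converge in total variation.

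There are finitely many sets $S$ and at most $T$ rounds. Hence the laws of the output under different values of $i^*$ are within $o(1)$ of each other as $\eta\to0$. Any output avoids at least half of the tuples, so it is blind with probability at least $1/2-o(1)$. This proves (i).

\medskip
\textit{Part (ii).} Here $k\in\{1,2\}$. Form $m$ groups of $K_1=\lfloor K_0/m\rfloor$ probes, and choose one \emph{special} probe $i_g$ in each group $g$, independently and uniformly.

If $k=1$, then $r=m$. An ordinary probe is $X_i=\xi_i$, and the special probe of group $g$ is $X_{i_g}=u_g+\kappa\xi_{i_g}$. The instance is planted, and a subset with no special probe is blind.

If $k=2$, then $r=m-1$, and we put $u_m=0$. An ordinary probe of group $g$ is
\[
X_i=e_1+\kappa\xi_i+\kappa^2u_g+\kappa^3\xi_i'.
\]
The special probes have the same form, with $\xi_i$ replaced by one common source $\xi_0$. Then $X_{i_m}$ is within $2\kappa$ of $e_1$, and $(X_{i_g}-X_{i_m})/\kappa^2$ is within $2\kappa$ of $u_g$. So the instance is planted. Let $A$ contain no special probe, and obtain $X'$ by deleting the terms $\kappa^2u_g$. For $z$ as in \eqref{eq:blind}, let $\tilde z$ be its restriction to the $m$ groups. Then $\|z^\top(X-X')\|\le\kappa^2\sqrt m\,|\tilde z|$ and $\|z^\top X'\|\ge\kappa|\tilde z|$. Hence $A$ is blind.

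In both cases every entry has a source of its own with coefficient at least $\kappa^3$, so the covariance matrix is at least $\kappa^6I$. Moreover, a set with fewer than $k$ special probes has exactly the law that it has in the \emph{null instance}, in which all probes are ordinary.

Run the algorithm on the null instance, so that its transcript is independent of the special probes. Each observed set contains $k$ or more special probes with probability at most $(s/K_1)^k$. The output contains a special probe with probability at most $m/K_1$. Couple this run with the true one until an observed set contains $k$ special probes. The true output is then blind with probability at least
\[
1-T(s/K_1)^k-m/K_1.
\]
For large $K$ this exceeds $1/4$ unless $T\ge\frac12(K_1/s)^k$, which proves (ii).

\medskip
\textit{Part (iii).} For $k=1$ the claim follows from (ii), so let $k\ge2$. Put $L=\lfloor\log_2(K_0/m)\rfloor$, and form $m$ groups of probes, each indexed by $\{0,1\}^L$. Choose unit vectors $a_1,\ldots,a_m\in\mathbb R^{k-1}$ such that any $k-1$ of them are independent. Let the columns of $Z\in\mathbb R^{m\times r}$ be an orthonormal basis of $\{z:\sum_gz_ga_g=0\}$. Draw independent uniform strings $t_1,\ldots,t_m\in\{0,1\}^L$. For $g\in[m]$, $x\in\{0,1\}^L$ and a small $\eta>0$, set
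\begin{align}
X_{g,x}=a_g^\top e+\sum_{i=1}^L\eta^i(x_i-t_{g,i})\,\xi_{g,i}+\eta^{L+1}(Zu)_g+\eta^{L+2}\xi'_{g,x}.\label{eq:scales}
\end{align}
The sum over $i$ vanishes for the $m$ probes $(g,t_g)$. Applying $\eta^{-L-1}Z^\top$ to these probes gives $u+O(\eta)$, and their span is within $O(\eta)$ of each coordinate of $e$. So $X$ is planted for small $\eta$.

For $0\le l\le L$, let $X^{(l)}$ be obtained from \eqref{eq:scales} by deleting the term $\eta^{L+1}(Zu)_g$ and replacing $t_{g,i}$ by $0$ for all $i>l$. Its law depends only on the first $l$ bits of the strings. Say that $S$ \emph{matches group $g$ at level $l$} if $(t_{g,1},\ldots,t_{g,l})$ lies in the real affine hull of $\{(x_1,\ldots,x_l):(g,x)\in S\}$.

\begin{lemma}[\textbf{\textit{Finer scales are hidden}}]\label{lem:scales}
If $S$ matches fewer than $k$ groups at level $l$, then
\[
\|z^\top(X-X^{(l)})\|\le C\eta\,\|z^\top X^{(l)}\|\quad\text{for all }z\text{ supported on }S,
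\]
where $C$ does not depend on $\eta$, $S$, $l$ or the strings. In particular, the total variation distance between the laws of $X_S$ and $X^{(l)}_S$ tends to zero with $\eta$.
\end{lemma}
\begin{proof}
Let $\sigma_g(z)=\sum_xz_{g,x}$. The difference $X_{g,x}-X^{(l)}_{g,x}$ does not depend on $x$, and has norm $O(\eta^{l+1})$. Thus
\[
\|z^\top(X-X^{(l)})\|=O(\eta^{l+1})\,|\sigma(z)|.
\]
Let $\Phi(z)$ be the vector of the following linear forms, none of which depends on $\eta$:
\begin{itemize}
\item the coordinates $z_j$, for the targets $j\in S$;
\item the coefficients of $e_1,\ldots,e_{k-1}$ in $z^\top X^{(l)}$;
\item the sums $\sum_xz_{g,x}(x_i-t_{g,i})$, for $g\in[m]$ and $i\le l$.
\end{itemize}
Multiplied by $\kappa$, $1$ and $\eta^i$, respectively, these are the coefficients of distinct sources in $z^\top X^{(l)}$. Hence $\|z^\top X^{(l)}\|\ge\kappa\eta^l|\Phi(z)|$.

Suppose that $\Phi(z)=0$. The first two kinds of forms give $\sum_g\sigma_g(z)a_g=0$. If $\sigma_g(z)\ne0$, the third kind shows that $S$ matches group $g$ at level $l$, with affine weights $z_{g,x}/\sigma_g(z)$. So at most $k-1$ of the $\sigma_g(z)$ are nonzero, and linear independence forces $\sigma(z)=0$.

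The kernel of $\Phi$ is thus contained in that of $\sigma$, and so $|\sigma(z)|\le C'|\Phi(z)|$ for some $C'$ independent of $\eta$. For fixed $K$ there are finitely many choices of $S$, $l$ and the strings, so $C'$ can be chosen uniformly. This proves the inequality. It implies that the two covariance matrices agree within factors $1\pm O(\eta)$ in the positive semi-definite order, which gives the last assertion.
\end{proof}

We also use an observation of Odlyzko \cite{odlyzko}: the affine hull of $j$ points contains at most $2^j$ points of a binary cube. Indeed, a suitable projection on at most $j$ coordinates is injective on this hull.

Let $d=\lfloor(L-2m-3)/R\rfloor$, which is nonnegative for large $K$. Consider a \emph{reference run}, in which the observations in batch $\tau$ are drawn from $X^{(\tau d)}$. Condition on the first $(\tau-1)d$ bits of each string, on the history before batch $\tau$, and on the sets chosen for that batch. The remaining bits are still independent and uniform. So a set in batch $\tau$ matches a given group at level $\tau d$ with probability at most $2^{s-d}$, independently across groups. It matches $k$ or more groups with probability at most $2^{m+k(s-d)}$. Summing over all rounds, the probability that this ever happens is at most
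\[
T\,2^{m+k(s-d)}.
\]
The output of the reference run, together with the earlier bits, is independent of the last $2m+3$ bits of each string. It therefore matches some group at level $L$ with probability at most $m2^m/2^{2m+3}\le1/8$.

By Lemma~\ref{lem:scales}, we can couple the true run with the reference run until a set first matches $k$ groups at the level of its batch, with an error probability that is $o(1)$ as $\eta\to0$. Adding a target to a set does not change which groups it matches. So the same lemma shows that, for small $\eta$, an output matching no group at level $L$ is blind, with $X'=X^{(L)}$. The true output is thus blind with probability at least
\[
\tfrac78-T\,2^{m+k(s-d)}-o(1).
\]
This forces $T\ge2^{k(d-s)-m-1}$. Finally, $2^{L-2m-3}\ge c'K$ for some $c'\in(0,1]$ depending only on $m$ and $\rho$. Hence $2^d\ge\frac12c'K^{1/R}$, and $T\ge cK^{k/R}$ with $c$ independent of $R$.\hfill$\square$

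\section{Conclusions}
\label{sec:concl}
For an arbitrary Gaussian vector observed $s\ge2$ entries at a time, the best attainable approximation ratio for the MSE-optimal $m$-subset is $\max\{1,m+2-s\}$. For every attainable ratio we found the optimal exponent of $K$ in the sample complexity, both with and without adaptivity. The non-adaptive exponent rises in unit steps up to $m$, while the adaptive exponent never exceeds two. Two quantitative questions remain open. For an intermediate number of batches our bounds determine the exponent only within an additive two, and we have not optimized the polynomial dependence on $m$ and $1/\epsilon$.

\end{document}
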